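\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathcal D}
\newcommand{\yes}{$\checkmark$}
\newcommand{\no}{$\times$}

\title{On the Identification of Latent Causal Processes with\\ Instantaneous Feedback and Persistent Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent causal processes can be identified from nonlinearly mixed time series when instantaneous effects are acyclic and the noise is independent across variables and over time. Feedback loops and hidden common causes erase the conditional independences behind these results. We prove that identifiability survives their loss. We allow instantaneous cycles, nonparametric mechanisms, and a noise process that has arbitrarily dependent components and is Markov of any unknown finite order. For generic mechanisms and every regular noise law, we describe exactly the sparsest representations that fit the data. This gives a necessary and sufficient graphical condition for identifying the latent variables. We then show that the noise terms and structural equations are identified if and only if no equation's set of variables is contained in another's. If each variable's only delayed parent is its own past, both conditions hold for every instantaneous graph, including the complete one. No interventions, labels or groupings are used. The proofs replace vanishing cross derivatives by an argument from differential algebra.
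\end{abstract}

\section{Introduction}

Time series such as motion recordings or climate fields are often nonlinear mixtures of a few latent variables that influence one another. Temporally causal representation learning seeks these variables and the mechanisms that link them. The task is ill-posed without assumptions \cite{HP99}, so the basic question is which assumptions are really needed.

The known answers build on independence. Nonlinear independent component analysis (ICA) assumes independent sources \cite{HM17,KKMH20}. Its causal extensions assume that the variables are independent given the past \cite{YCZ22,Lach26}. Instantaneous effects were first handled with interventions \cite{Lippe23} or grouped observations \cite{MH24}. The IDOL framework of Li et al.\ \cite{IDOL} needs neither. Building on \cite{Zhang24}, it finds the variables from the missing edges of a sparse Markov network, and it uses past and future neighbors to tell adjacent variables apart.

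The missing edges come from three modeling choices: the instantaneous graph is acyclic, the noise components are independent, and the noise has no memory. Human motion, the running example of \cite{IDOL}, is at odds with all three. Connected joints pull on each other within one frame. An unrecorded load acts on many joints at once, and it is still there in the next frame. Nonlinear feedback alone can destroy conditional independences \cite{Spirtes95,Bongers21}, and with dependent noise the Markov network can be complete. If the noise also has memory, even the previous state is confounded with the current noise.

We show that none of the three choices is needed for generic mechanisms. It is enough that each mechanism involves only some of the variables. Theorem~\ref{th:contain} shows that any model of the data must keep the variables of each true mechanism together in one of its own equations. Theorem~\ref{th:var} deduces the exact ambiguity in the latent variables. Theorem~\ref{th:mech} gives the exact condition for identifying the mechanisms, which in particular separates delayed causation from memory in the noise. Theorem~\ref{th:gen} shows that the genericity assumption holds almost surely, and extends the results to almost all sufficiently wide neural networks. To our knowledge, these are the first such results under nonlinear mixing that allow feedback together with noise dependent both across variables and over time.

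\section{Problem Setup}

\subsection{Generative Model with Feedback and Dependent Noise}

Observations $x_0,x_1,\dots$ in a manifold $\mathcal X$ are generated from latent states $z_t\in\R^n$ by
\begin{equation}\label{eq:model}
x_t=g(z_t),\qquad r_i\big(z_{t,S_i},\,z_{t-1,L_i}\big)=\epsilon_{t,i},\qquad i\in[n]=\{1,\dots,n\}.
\end{equation}
The set $S_i$ consists of $i$ and its instantaneous parents, and $L_i$ consists of its delayed parents. The \emph{instantaneous graph} has an edge $k\to i$ for each $k\in S_i\setminus\{i\}$, and it may have cycles. A structural equation $z_{t,i}=f_i(\text{parents},\epsilon_{t,i})$ that is invertible in its noise takes the form \eqref{eq:model} when solved for $\epsilon_{t,i}$.

The noise has some finite order $m\ge0$. For $t>m$,
\begin{equation}\label{eq:noise}
\epsilon_t\mid z_0,\dots,z_{t-1}\ \sim\ q_t(\,\cdot\mid\epsilon_{t-1},\dots,\epsilon_{t-m}).
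\end{equation}
The density $q_t$ need not factorize, and it may or may not vary with $t$. The law of $(z_0,\dots,z_m)$ is arbitrary. The generative model of \cite{IDOL} has an acyclic graph, $m=0$ and a product density.

Write $w=(y,v)$ for a value of $(z_t,z_{t-1})$, and put $J_e=\partial r/\partial y$ and $J_d=\partial r/\partial v$. The \emph{family} of equation $i$ is the set of coordinates
\[
F_i=\{y_k:k\in S_i\}\cup\{v_k:k\in L_i\}.
\]
A family is \emph{maximal} if no other family strictly contains it. Smooth means $C^\infty$.

\begin{definition}[Model]
A model is a process satisfying \eqref{eq:model}, \eqref{eq:noise} and the following.
\begin{itemize}
\item[(M1)] The map $g:\R^n\to\mathcal X$ is a smooth diffeomorphism, $r$ is smooth, and $r(\cdot,v)$ is a diffeomorphism of $\R^n$ for each $v$.
\item[(M2)] Each $q_t$ is smooth and positive. The conditional distribution function of every subvector of $\epsilon_t$ under $q_t$ is jointly smooth in all its arguments.
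\item[(M3)] If $m\ge1$, then $\det J_d\ne0$ on a dense set.
\end{itemize}
\end{definition}

Condition (M3) stops a model from declaring the whole process to be noise. Appendix~\ref{app:assump} discusses the assumptions further.

\subsection{Identifiability of Latent Causal Processes}

An \emph{estimated model} is any model that gives the observations the same law as the true one. Its ingredients carry hats. Its graph, noise law and order $\hat m$ are unrestricted, and it need not be generic. We put
\[
h=\hat g^{-1}\circ g,\qquad \hat z_t=h(z_t),\qquad \hat w=(h(y),h(v)).
\]

\begin{definition}[Minimal Model]
The \emph{interactions} of a model are the subsets of its families. Let $\Delta=\bigcup_i2^{F_i}$ be the collection of them. An estimated model is \emph{minimal} if $|\hat\Delta|$ is smallest among all estimated models.
\end{definition}

The interactions of size two are the edges of the moral graph, which is the graph behind the edge counts in \cite{Zhang24,IDOL}. We count all sizes, because the moral graph may have no missing edge left to use.

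We call the latent variables \emph{component-wise identifiable} if, in every minimal model, $\hat z_t$ is obtained from $z_t$ by a permutation and invertible scalar maps. The same definition applies to the noise.

\section{Identification Results for Latent Causal Processes}

We first relate the true model to an arbitrary estimated one. We then impose minimality to identify the variables, and after that the mechanisms.

\subsection{Relationships between Ground-truth and Estimated Families}

\begin{theorem}[\textbf{Families Cannot Be Split}]\label{th:contain}
Suppose that the true model satisfies:
\begin{itemize}
\item \underline{A1 (Delayed Parents):} $L_i\neq\emptyset$ for every $i$.
\item \underline{A2 (Generic Variability):} Consider the derivatives $\partial^\gamma r_i$, where $i\in[n]$ and $\gamma\ne0$ is a multi-index supported on $F_i$. No nonzero integer polynomial in finitely many of them vanishes on a nonempty open subset of $\R^{2n}$.
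\end{itemize}
Then for every estimated model, every point $w$ and every $i$, there is an index $j$ such that
\begin{equation}\label{eq:contain}
\frac{\partial w_a}{\partial\hat w_b}=0\qquad\text{for all }a\in F_i,\ b\notin\hat F_j .
\end{equation}
\end{theorem}

\noindent\textbf{Proof Sketch.} By A2, the Taylor coefficients of $r$ at a typical point are algebraically independent. We can therefore differentiate the equality of the two transition densities with respect to these coefficients. This shows that the estimated model can match \emph{every} first-order perturbation of $r_i$. If \eqref{eq:contain} fails for all $j$, each unknown function in the estimated model is constant along a direction that changes $w_{F_i}$. We construct one differential operator that annihilates all their contributions, but not the perturbations of $r_i$. See Appendices~\ref{app:formal}--\ref{app:contain}.

\medskip
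\noindent\textbf{Discussion.} Sufficient variability in \cite{IDOL} forbids linear relations among derivatives of the transition density. Assumption A2 forbids polynomial relations among derivatives of the mechanisms. It does not involve the noise, so a single generic $r$ works for all noise laws at once.

\subsection{Identification of Latent Variables}

\begin{definition}[Companion Set]
The companion set $I(k)$ is the intersection of all the sets $S_i$ and $L_i$ that contain $k$, where $F_i$ ranges over the maximal families.
\end{definition}

Thus $l\in I(k)$ means that every maximal family that uses variable $k$ also uses variable $l$ at the same lag.

\begin{theorem}[\textbf{Exact Ambiguity of the Latent Variables}]\label{th:var}
Suppose that A1 and A2 hold.
\begin{itemize}
\item[(i)] The true model is minimal.
\item[(ii)] For every minimal model there is a permutation $\pi$ of $[n]$ such that $h_{\pi(k)}$ depends only on $z_{I(k)}$, for each $k$. Applied at both lags, $\pi$ maps the true maximal families onto the estimated ones.
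\item[(iii)] Every smooth diffeomorphism $h$ with the dependence pattern in (ii) arises from a minimal model.
\end{itemize}
Hence the latent variables are component-wise identifiable if and only if $I(k)=\{k\}$ for all $k$.
\end{theorem}

\noindent\textbf{Proof Sketch.} A nonzero term in the determinant of $\partial w/\partial\hat w$ gives a permutation, which embeds $\Delta$ in $\hat\Delta$ by Theorem~\ref{th:contain}. Minimality makes this a bijection, so $h$ preserves each maximal family. Intersecting the families gives the companion sets. See Appendix~\ref{app:var}.

\medskip
\noindent\textbf{Discussion.} A companion $l\neq k$ is adjacent, in the moral graph of the process, to $k$ and to all other neighbors of $k$. It is thus an intimate neighbor in the sense of \cite{Zhang24,IDOL}. The converse fails. If $S_i=[n]$ and $L_i=\{i\}$, all simultaneous variables are intimate neighbors, and yet $I(k)=\{k\}$.

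\subsection{Identification of the Mechanisms and the Causal Graph}

Under feedback and confounding, knowing the variables does not by itself give their effects on each other. For that we need the individual equations, or equivalently their noise terms.

\begin{theorem}[\textbf{Identification of the Mechanisms}]\label{th:mech}
Suppose that A1 and A2 hold. The noise is component-wise identifiable if and only if the following holds:
\begin{itemize}
\item \underline{A3 (Non-nested Families):} $F_i\not\subseteq F_j$ whenever $i\ne j$.
\end{itemize}
Under A3, every minimal model has a permutation $\rho$ and diffeomorphisms $\psi_i$ of $\R$ with
\begin{equation}\label{eq:mech}
\hat F_{\rho(i)}=\pi(F_i),\qquad \hat r_{\rho(i)}\big(h(y),h(v)\big)=\psi_i\big(r_i(y,v)\big).
\end{equation}
\end{theorem}

\noindent\textbf{Proof Sketch.} A finer use of the perturbation argument shows that, given the past, the map $\epsilon_t\mapsto\hat\epsilon_t$ is triangular, even inside feedback loops. The two models therefore have the same conditional probability integral transforms. This alone would still let dynamics move between the equations and the noise. Comparing two consecutive transitions rules that out. See Appendix~\ref{app:mech}.

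\begin{corollary}[\textbf{Graph, Interventions and Counterfactuals}]\label{cor}
Suppose that A1--A3 hold and that $I(k)=\{k\}$ for all $k$. Then a minimal model has the true graph, up to relabeling the variables and reassigning equations to variables along disjoint instantaneous cycles. No reassignment occurs in either of these cases:
\begin{itemize}
\item[(a)] the true instantaneous graph is acyclic;
\item[(b)] in both models every variable is its own delayed parent, and the edges $k\to i$ with $k\in(S_i\cap L_i)\setminus\{i\}$ form no directed cycle.
\end{itemize}
In these cases the two models respond identically to corresponding interventions on the latent variables, for every realization of the noise.
\end{corollary}

\noindent\textbf{Discussion.} Reassignment along a cycle only renames the equations, so no data can detect it. It is familiar from linear models \cite{Lacerda08}. If $L_i=\{i\}$ for all $i$, then A1, A3, $I(k)=\{k\}$ and the acyclicity in (b) hold for \emph{every} instantaneous graph.

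The delayed graph need not be sparse either. Let $i\in L_i$, and include the other delayed edges independently with probability $p\in(0,1)$. For a given ordered pair of rows, or of columns, of its adjacency matrix, containment has probability at most $(1-p+p^2)^{n-2}$. So the graphical conditions of Theorems~\ref{th:var} and~\ref{th:mech} both hold with probability at least $1-2n^2(1-p+p^2)^{n-2}$.

\subsection{Genericity of the Variability Assumption}

\begin{theorem}[\textbf{Almost All Mechanisms Are Covered}]\label{th:gen}
Fix families that satisfy A1.
\begin{itemize}
\item[(i)] Let $r^0$ be any smooth map with these families. Let $\eta$ be a random smooth map with these families such that, at each point, any finitely many of the derivatives listed in A2 have a joint density. Then $r^0+\eta$ satisfies A2 almost surely.
\item[(ii)] For each $M$ there is a single nonzero polynomial $\Pi$ in these derivatives with the following property. For models of order at most $M$, all the results above remain true if A2 is required only of $\Pi$.
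\item[(iii)] For each $M$ there is a width $W_0$ with the following property. If $W\ge W_0$ and
\[
r_i(w)=y_i+\sum_{l=1}^W c_{il}\tanh(a_{il}^\top w_{F_i}+b_{il}),
\]
then the condition in (ii) holds for all weights outside a closed set of measure zero.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:gen}. By (ii), when the order is bounded, every exceptional mechanism solves one fixed differential equation on some open set.

\subsection{Comparison with Existing Methods}

Table~\ref{tab} compares the generative models. Our model class is larger, and our graphical conditions are necessary as well as sufficient. In exchange, A2 involves derivatives of higher order than the usual variability conditions, and our sparsity measure is finer than an edge count. For a particular non-generic mechanism, an earlier theorem may apply when ours does not.

\begin{table}[h]
\centering\small
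\caption{Settings of identifiability results under nonlinear mixing.}\label{tab}
\begin{tabular}{lccccc}
\toprule
 & No labels or & Instantaneous & Instantaneous & Dependent noise & Noise with\\
 & interventions & effects & cycles & components & memory\\
\midrule
TDRL \cite{YCZ22}, \cite{Lach26} & \yes & \no & \no & \no & \no\\
iCITRIS \cite{Lippe23} & \no & \yes & \no & \no & \no\\
Multi-domain \cite{Zhang24,Ng25} & \no & \yes & \no & \no & --\\
iCReN \cite{Yamada26} & \no & \yes & \no & \no & \no\\
IDOL \cite{IDOL} & \yes & \yes & \no & \no & \no\\
This paper & \yes & \yes & \yes & \yes & \yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For generic mechanisms, the pattern of which variables enter which equations decides whether a latent causal process is identifiable. Acyclicity and independent noise are not needed. Our results concern the population distribution, and we give no estimator, stability bound or experiment. We assume invertible mixing and one lag in the mechanisms. Hidden causes are covered only when the noise they induce has finite Markov order. Special classes that violate A2, such as exactly additive noise, need a separate analysis.

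\appendix

\section{Related Works}

\subsection{Identifiability of Causal Representation Learning}
The closest work is IDOL \cite{IDOL}, from which we take the problem and the use of temporal context. Yamada et al.\ \cite{Yamada26} also identify the noise terms. They use an auxiliary variable and independent innovation analysis \cite{IIA}, and they assume an acyclic graph with no hidden common causes. Correlated disturbances are treated in \cite{IV26} with the help of instrumental variables. The combinatorial steps in our proof of Theorem~\ref{th:var} follow \cite{Lach26,Zhang24}: we extract a permutation from a determinant, compare counts, and use that a zero pattern is preserved by inversion.

\subsection{Feedback, Confounding and Simultaneous Equations}
For observed variables, see \cite{Bongers21} for cyclic models and \cite{Ni26} for a recent survey. In econometrics, \eqref{eq:model} is a nonseparable system of simultaneous equations. Benkard and Berry \cite{BB06} found an error in the classical identification proofs for such systems, and they conjectured that exclusion restrictions could restore some of the conclusions. The results of \cite{Matzkin08,BH18} assume that each error enters through a residual index. These works observe the variables, know the exclusions, and have regressors independent of the errors. None of this is available here.

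\subsection{Origins of the Technique}
The idea that a function satisfying no algebraic differential equation cannot be built from functions of fewer variables goes back to Hilbert and Ostrowski \cite{Ost20}. Derivations are a standard tool in transcendence theory \cite{Ax71}. Lemma~\ref{lem:sep} adapts the standard fact that the characteristic variety of a $\D$-module contains that of each submodule \cite{HTT08}; we include a proof. Identifiability outside the solutions of a differential equation appears for additive noise models in \cite{Hoyer08}.

\section{Proof of Theory}

\subsection{Reduction to Power Series}\label{app:formal}

Fix an estimated model and an integer $M\ge\max(m,\hat m)$, and let $T=M+2$. Put $s(y,v)=\hat r(h(y),h(v))$, which is the estimated noise written in the true coordinates.

Take $T+1$ consecutive times, all later than $M$, and call the latent states at these times $z^0,\dots,z^T$. Superscripts will refer to positions in this window. Write $r^t=r(z^t,z^{t-1})$ and $s^t=s(z^t,z^{t-1})$. The window has full support, and the two models have continuous transition densities that agree almost surely. So for $t\in\{T-1,T\}$,
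\begin{equation}\label{eq:dens}
q^t(r^t\mid r^{t-1},\dots,r^{t-m})\,\det\frac{\partial r^t}{\partial z^t}
=\pm\,\hat q^t(s^t\mid s^{t-1},\dots,s^{t-\hat m})\,\det\frac{\partial s^t}{\partial z^t}
\end{equation}
on all of $\R^{n(T+1)}$, with a constant sign.

We will work with the Taylor series of this identity. Let $\Bbbk$ be a field of characteristic zero, and let $R=\Bbbk[[z^0,\dots,z^T]]$. For a set $E$ of coordinates, $R_E$ is the subring of series in these coordinates alone. Let $F_i^t$ be the copy of $F_i$ among the coordinates $(z^t,z^{t-1})$. We assume A1 throughout, so $F_i^t$ meets both $z^t$ and $z^{t-1}$.

A \emph{formal system} consists of series $r_i^t\in R_{F_i^t}$ and $s_i^t\in\Bbbk[[z^t,z^{t-1}]]$ without constant terms, for $1\le t\le T$, and series $q,\hat q$ with nonzero constant terms, such that:
\begin{itemize}
\item[(F1)] The matrices $\partial r^t/\partial z^t$ and $\partial s^t/\partial z^t$ are invertible at the origin. So is $\partial r^t/\partial z^{t-1}$ if $m\ge1$, and so is $\partial s^t/\partial z^{t-1}$ if $\hat m\ge1$.
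\item[(F2)] With $J=\partial r^T/\partial z^T$ and $\hat J=\partial s^T/\partial z^T$,
\[
q(r^T,\dots,r^{T-m})\det J=\hat q(s^T,\dots,s^{T-\hat m})\det\hat J .
\]
\item[(F3)] For $t=T$, and separately for $t=T-1$, the coefficients of all nonconstant monomials in the series $r_i^t\in R_{F_i^t}$, $i\in[n]$, are algebraically independent over $\Q$.
\end{itemize}

There are countably many integer polynomials. By A2, (M3) and Baire's theorem, (F1) and (F3) therefore hold for the centered Taylor series at a dense set of windows. At these windows \eqref{eq:dens} gives a formal system over $\R$, with the sign absorbed in $\hat q$. No convergence of the series is needed. Other fields are used only in Appendix~\ref{app:gen}.

\subsection{Thin Sets and Derivations}

Let $K$ be the fraction field of $R$. Let $\D$ be the ring of differential operators $P=\sum_\gamma p_\gamma\partial^\gamma$ with coefficients in $K$, and let $\D_d$ consist of those of order at most $d$. The \emph{symbol} of $P$ is its top-order part, read as a polynomial in $K[\xi]$. The symbol of a product is the product of the symbols.

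Fix a set $F$ of coordinates. Let $P_F$ be the sum of the terms of $P$ that have $\gamma$ supported on $F$. Then $Pu=P_Fu$ for $u\in R_F$. Testing on monomials of increasing degree shows that
\begin{equation}\label{eq:kill}
P\text{ annihilates }R_F\iff P_F=0 .
\end{equation}
A \emph{vector field} is an operator $Y=\sum_cY_c\partial_c$ with $Y_c\in K$. Call a subset of $K$ \emph{$F$-thin} if it lies in a finite sum
\[
A_1(\ker Y_1)+\dots+A_p(\ker Y_p),
\]
where each $A_\nu\in\D$ and each $Y_\nu$ is a vector field with $(Y_\nu)_F\ne0$. A finite sum of thin sets is thin, and so is the image of a thin set under an operator in $\D$.

\begin{lemma}[Separation]\label{lem:sep}
If $P\in\D$ and $P(R_F)$ is $F$-thin, then $P_F=0$.
\end{lemma}

\begin{proof}
Let $A_\nu,Y_\nu$ be as above. Put $C=Y_1\cdots Y_p$, with symbol $\ell$. We first find an operator that annihilates the thin set and whose symbol is a power of $\ell$.

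Consider the left module $\mathcal M=\bigoplus_\nu\D/\D Y_\nu$, and let $\mathcal M_d$ be the image of $(\D_d)^p$. The graded module $\operatorname{gr}\mathcal M=\bigoplus_d\mathcal M_d/\mathcal M_{d-1}$ has $p$ generators over $K[\xi]$. The $\nu$-th generator is annihilated by the symbol of $Y_\nu$. Hence $\ell$ annihilates $\operatorname{gr}\mathcal M$, which means that
\[
C\mathcal M_d\subseteq\mathcal M_{d+p-1}.
\]
Let $\omega$ be the class of $(A_1,\dots,A_p)$, say $\omega\in\mathcal M_a$. Put $\mathcal N_d=\D\omega\cap\mathcal M_d$. Then $\bigoplus_d\mathcal N_d/\mathcal N_{d-1}$ is a graded submodule of $\operatorname{gr}\mathcal M$. By Hilbert's basis theorem, it is generated by the classes of finitely many elements $B_\mu\omega\in\mathcal N_{d_\mu}$ with $d_\mu\ge0$. Let $c\ge 0$ bound the orders of the $B_\mu$. Induction on $d$ gives
\[
\mathcal N_d=\sum_\mu\D_{d-d_\mu}B_\mu\omega\subseteq\D_{d+c}\,\omega .
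\]
With $b=a+c+1$ we get $C^b\omega\in\mathcal N_{a+b(p-1)}\subseteq\D_{bp-1}\omega$. Choose $C'\in\D_{bp-1}$ with $C^b\omega=C'\omega$, and let $D=C^b-C'$. Then $D$ has symbol $\ell^b$, and $DA_\nu\in\D Y_\nu$ for each $\nu$. So $D$ annihilates the thin set.

It follows that $DP_F$ annihilates $R_F$, so $(DP_F)_F=0$ by \eqref{eq:kill}. Suppose $P_F\ne0$. The symbol of $DP_F$ is $\ell^b$ times the symbol of $P_F$. Each of its factors stays nonzero when the variables $\xi$ outside $F$ are set to zero. Hence $(DP_F)_F\neq0$, a contradiction.
\end{proof}

For $f_1,\dots,f_p\in R$ without constant terms, let $\Bbbk[[f_1,\dots,f_p]]$ be the set of all compositions $\phi(f_1,\dots,f_p)$ with a power series $\phi$.

\begin{lemma}\label{lem:thin}
Let $F=F_i^t$ with $t\in\{T-1,T\}$. The following sets are $F$-thin:
\begin{itemize}
\item[(a)] $\Bbbk[[f_1,\dots,f_p]]$, if $df_1,\dots,df_p,dc$ are linearly independent at the origin for some coordinate $c\in F$;
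\item[(b)] $R_E$, if $F\not\subseteq E$;
\item[(c)] $\Bbbk[[r^{t'},\dots,r^{t'-m}]]$ and $\Bbbk[[s^{t'},\dots,s^{t'-\hat m}]]$, for $t'\in\{T-1,T\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The differentials are independent over $K$. So some vector field $Y$ has $Yc=1$ and $Yf_l=0$ for all $l$. By the chain rule, the set lies in $\ker Y$.

(b) Take $Y=\partial_c$ with $c\in F\setminus E$.

(c) We treat $r$; the argument for $s$ is the same. If $m=0$, pick $c\in F$ outside $z^{t'}$. Then (a) applies, since $\partial r^{t'}/\partial z^{t'}$ is invertible. If $m\ge1$, the linear parts of $z^t,r^1,\dots,r^T$ determine all the coordinates, because (F1) lets us solve both forward and backward from time $t$. These $n(T+1)$ linear forms are thus independent. So (a) applies with $c=z_i^t$.
\end{proof}

\begin{lemma}\label{lem:der}
Let $F=F_i^t$ with $t\in\{T-1,T\}$. For each $u\in R_F$ there is a derivation $\delta$ of the field $\Bbbk$ which, acting on series coefficient by coefficient, satisfies
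\[
\delta r_i^t=u-u(0),\qquad \delta r_j^t=0\quad(j\ne i).
\]
\end{lemma}

\begin{proof}
By (F3), the coefficients of $r^t$ are part of a transcendence basis of $\Bbbk$ over $\Q$. In characteristic zero, any assignment of values in $\Bbbk$ to a transcendence basis extends to a derivation of $\Bbbk$ \cite[Ch.~VIII, \S5]{Lang}.
\end{proof}

Acting coefficient by coefficient, $\delta$ is a derivation of $R$. It commutes with each $\partial_c$ and maps each $R_E$ into itself. Each coefficient of a composition is an integer polynomial in the coefficients of its parts, and the Leibniz rule gives
\begin{equation}\label{eq:chain}
\delta\big(\phi(f)\big)=(\delta\phi)(f)+\sum_l(\partial_l\phi)(f)\,\delta f_l .
\end{equation}

To \emph{perturb $r_i^t$} means to choose such a $\delta$ for each $u\in R_F$, where $F=F_i^t$. For two expressions that depend on $u$, we write $\equiv$ if their differences, as $u$ varies, form an $F$-thin set. This relation is preserved by sums and by operators that do not depend on $u$. Constants are thin, so $\delta r_i^t\equiv u$. Lemma~\ref{lem:sep} says that $Pu\equiv0$ implies $P_F=0$.

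Finally, define
\[
X_j=\sum_k(J^{-1})_{kj}\frac{\partial}{\partial z_k^T},\qquad
P_j=X_j+\frac{\partial_jq}{q}(r^T,\dots,r^{T-m}),
\]
where $\partial_jq$ is the derivative in the argument $r_j^T$. Define $\hat X_j$ and $\hat P_j$ in the same way from $s$ and $\hat q$. Note that $X_jr_l^T$ is $1$ if $l=j$ and $0$ otherwise.

Perturb $r_i^T$ and take the logarithmic derivative of (F2). The determinant on the left contributes $\operatorname{tr}(J^{-1}\delta J)=\sum_jX_j\delta r_j^T$, and similarly on the right. The terms with $\delta q$ or $\delta\hat q$ are thin by Lemma~\ref{lem:thin}(c). The terms with $\delta r^t$ or $\delta s^t$ for $t<T$ are thin by Lemma~\ref{lem:thin}(b), because these series do not involve $z^T$. What remains is
\begin{equation}\label{eq:lin}
P_iu\equiv\sum_j\hat P_j(\delta s_j^T).
\end{equation}

\subsection{Relationships between Ground-truth and Estimated Families}\label{app:contain}

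\begin{proposition}\label{p1}
In a formal system, let $w=(z^T,z^{T-1})$ and $\hat w=(h^+(z^T),h^-(z^{T-1}))$, where $h^\pm$ have no constant terms and have invertible linear parts. Suppose that $s_j^T=\hat r_j(\hat w_{\hat F_j})$ for some series $\hat r_j$. Then for each $i$ there is a $j$ such that \eqref{eq:contain} holds at the origin.
\end{proposition}

\begin{proof}
Suppose not, and let $F=F_i^T$. For every $j$, some $dw_a$ with $a\in F_i$ lies outside the span of $d\hat w_{\hat F_j}$ at the origin. So $\Bbbk[[\hat w_{\hat F_j}]]$ is $F$-thin by Lemma~\ref{lem:thin}(a). Perturb $r_i^T$. By \eqref{eq:chain},
\[
\delta s_j^T=(\delta\hat r_j)(\hat w_{\hat F_j})+\sum_{b\in\hat F_j}(\partial_b\hat r_j)(\hat w_{\hat F_j})\,\delta\hat w_b .
\]
Each $\delta\hat w_b$ involves a single time, so it is thin by Lemma~\ref{lem:thin}(b). Hence $\delta s_j^T\equiv0$ for all $j$, and \eqref{eq:lin} gives $P_iu\equiv0$. By Lemma~\ref{lem:sep}, $(P_i)_F=0$, and so $(X_i)_F=0$. This contradicts $X_ir_i^T=1$.
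\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:contain}]
By Proposition~\ref{p1}, the claim holds for a dense set of points $w$. The set where it holds is a finite union of closed sets, so it is all of $\R^{2n}$.
\end{proof}

\subsection{Identifiability of Latent Variables}\label{app:var}

\begin{proof}[Proof of Theorem~\ref{th:var}]
(i) Take any estimated model and any point $w$. The matrix $\partial w/\partial\hat w$ is invertible. So there is a permutation $\pi_w$ of the $2n$ coordinates with $\partial w_a/\partial\hat w_{\pi_w(a)}\ne0$ for all $a$. If $j$ is the index that Theorem~\ref{th:contain} assigns to $i$, then $\pi_w(F_i)\subseteq\hat F_j$. Hence $\pi_w(\Delta)\subseteq\hat\Delta$, and $|\Delta|\le|\hat\Delta|$.

(ii) For a minimal model, $\pi_w(\Delta)=\hat\Delta$. If $F_i$ is maximal, then $\pi_w(F_i)$ is maximal in $\hat\Delta$, so it equals $\hat F_j$. By \eqref{eq:contain} and a dimension count,
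\begin{equation}\label{eq:span}
\operatorname{span}\{dw_a:a\in F_i\}=\operatorname{span}\{d\hat w_b:b\in E\}
\end{equation}
holds at $w$ with $E=\pi_w(F_i)$. For each $E$, the set of points where \eqref{eq:span} holds is closed. These finitely many sets are disjoint and cover the connected space $\R^{2n}$. So one set $E$ works everywhere.

At $w=(0,0)$ the Jacobian has two equal diagonal blocks. There we may choose $\pi_w$ to act by the same permutation $\pi$ at both lags. Hence $E=\pi(F_i)$. By \eqref{eq:span}, $h_{\pi(k)}$ depends only on $z_{S_i}$ when $k\in S_i$, and only on $z_{L_i}$ when $k\in L_i$. So it depends only on $z_{I(k)}$.

(iii) After relabeling, we may take $\pi$ to be the identity. If $l\in I(k)$, then $I(l)\subseteq I(k)$. So the matrices whose $(k,l)$ entry vanishes for $l\notin I(k)$ form a unital algebra. Such an algebra contains the inverses of its invertible members, so $h^{-1}$ has the same dependence pattern as $h$.

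Put $\hat g=g\circ h^{-1}$ and $\hat r=r\circ(h^{-1},h^{-1})$, and keep the noise. This is an estimated model with $\hat S_j=\bigcup_{k\in S_j}I(k)$ and $\hat L_j=\bigcup_{k\in L_j}I(k)$. The family $\hat F_j$ lies in every maximal family that contains $F_j$. So $\hat\Delta\subseteq\Delta$, and the model is minimal.

For the last claim, suppose $l\in I(k)\setminus\{k\}$. Then (iii) applies to the map that replaces $z_k$ by $z_k+z_l$. The converse follows from (ii).
\end{proof}

\subsection{Identifiability of the Mechanisms}\label{app:mech}

The first proposition deals with feedback, and the second with memory in the noise.

\begin{proposition}\label{p2}
Consider a formal system in which A3 holds and $s_i^t\in R_{F_i^t}$ for all $i,t$. If $j\ne i$ is a descendant of $i$ in the instantaneous graph, then $X_js_i^T=0$.
\end{proposition}

\begin{proof}
We omit the superscript $T$ and put $F=F_i$.

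\emph{Step 1: $X_is_i\in R_F$.} Perturb $r_i$. For $l\ne i$, the series $\delta s_l$ lies in $R_{F_l}$, which is thin by A3. So \eqref{eq:lin} becomes
\begin{equation}\label{eq:single}
Pu\equiv\hat P(\delta s_i),\qquad\text{where }P=(P_i)_F,\quad \hat P=(\hat P_i)_F,\quad \delta s_i\in R_F.
\end{equation}
The operator $\hat P$ has order exactly one, since $\hat X_is_i=1$.

Fix a coordinate $c\notin F$. Let $P'$ and $\hat P'$ be obtained by applying $\partial_c$ to the coefficients of $P$ and $\hat P$. Then $\partial_cPu=P'u$ and $\partial_c\hat Pu=\hat P'u$ for $u\in R_F$.

Let $K[\partial_F]$ be the subring of operators that differentiate only along $F$. With $f=|F|$, its elements of order at most $d$ form a $K$-space of dimension $\binom{d+f}{f}$. For $d\ge f$ we have $2\binom{d+f}{f}>\binom{d+1+f}{f}$. So there are $A,A'\in K[\partial_F]$, not both zero, with
\[
A\hat P'=A'\hat P .
\]
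Since $\hat P$ has order one, $A\ne0$, and the order of $A'$ is at most that of $A$.

The operator $B=A\partial_c-A'$ annihilates $\hat P(R_F)$. Applying it to \eqref{eq:single} gives $(AP'-A'P)u\equiv0$. By Lemma~\ref{lem:sep},
\[
AP'=A'P .
\]
Let $\sigma,\sigma',\hat\sigma,\hat\sigma'\in K[\xi]$ be the first-order parts of $P,P',\hat P,\hat P'$. Let $\theta\neq 0$ be the symbol of $A$, and let $\theta'$ be the part of $A'$ of the same order. The last two displays give $\theta\hat\sigma'=\theta'\hat\sigma$ and $\theta\sigma'=\theta'\sigma$. Hence
\[
\sigma'\hat\sigma=\hat\sigma'\sigma .
\]
Substitute $\xi=\nabla s_i$, which does not depend on $c$. Then $\hat\sigma$ becomes $\hat X_is_i=1$, so $\hat\sigma'$ becomes $0$, while $\sigma'$ becomes $\partial_c(X_is_i)$. Therefore $\partial_c(X_is_i)=0$. This holds for every $c\notin F$.

\emph{Step 2.} Let $\chi$ be the $i$-th column of $J^{-1}$, and let $\nabla_y$ be the gradient in $z^T$. Put
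\[
\zeta=\nabla_ys_i-(X_is_i)\nabla_yr_i .
\]
Then $\zeta^\top\chi=0$, and the entries of $\zeta$ lie in $R_{F_i}$ by Step 1.

Now perturb $r_j$. The only nonzero row of $\delta J$ is row $j$, which is $\nabla_yu$. From $\delta\chi=-J^{-1}(\delta J)\chi$ and $X_jr_i=0$ we get
\[
0=\delta(\zeta^\top\chi)=(\delta\zeta)^\top\chi-(X_js_i)\,X_iu .
\]
The entries of $\delta\zeta$ lie in $R_{F_i}$, which is $F_j$-thin by A3. So $(X_js_i)X_iu\equiv0$. Since $z_j^T\in F_j$, Lemma~\ref{lem:sep} gives $(X_js_i)(J^{-1})_{ji}=0$.

It remains to see that $(J^{-1})_{ji}\neq0$. At the origin, this entry is a rational function over $\Q$ of the entries of $J$ that the graph permits. That function equals $1$ when $J$ is the identity minus the adjacency matrix of a directed path from $i$ to $j$. So it is not the zero function, and by (F3) its value is not zero.
\end{proof}

\begin{proposition}\label{p3}
Consider a formal system in which A3 holds and $s_i^t\in R_{F_i^t}$ for all $i,t$. Suppose that for $t\in\{T-1,T\}$ there are $n$-tuples of series $Q^t,\hat Q^t$ with
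\begin{equation}\label{eq:Q}
Q^t(r^t,\dots,r^{t-m})=\hat Q^t(s^t,\dots,s^{t-\hat m}),
\end{equation}
where $\partial\hat Q^t/\partial s^t$ is invertible at the origin. Then $ds_i^T\wedge dr_i^T=0$ for all $i$.
\end{proposition}

\begin{proof}
Stack the two identities into one with $2n$ entries. For a pair $\alpha=(i,t)$, write $r_\alpha,s_\alpha,F_\alpha$ for $r_i^t,s_i^t,F_i^t$. Let $\mathbf a_\alpha\in R^{2n}$ be the derivative of the left side in the argument $r_\alpha$. Let $\mathbf b_\alpha\in R^{2n}$ be the derivative of the right side in $s_\alpha$.

Call $\alpha$ \emph{recent} if $t\in\{T-1,T\}$. The $2n$ recent vectors $\mathbf b_\alpha$ form a block triangular matrix with invertible diagonal blocks. So they are linearly independent over $K$.

Fix a recent $\alpha$. For $\alpha'\ne\alpha$ we have $F_\alpha\not\subseteq F_{\alpha'}$. This follows from A3 if the times are equal, and from A1 if they differ. Perturb $r_\alpha$. By \eqref{eq:chain} and Lemma~\ref{lem:thin}(b,c),
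\[
\mathbf a_\alpha u\equiv\mathbf b_\alpha\,\delta s_\alpha
\]
in every entry. Dividing by a nonzero entry of $\mathbf b_\alpha$ gives $\delta s_\alpha\equiv\mu_\alpha u$, for some $\mu_\alpha\in K$ that does not depend on $u$. Hence $(\mathbf a_\alpha-\mu_\alpha\mathbf b_\alpha)u\equiv0$. By Lemma~\ref{lem:sep}, $\mathbf a_\alpha=\mu_\alpha\mathbf b_\alpha$.

Now differentiate the stacked identity in a coordinate $c$ of $z^T$ or $z^{T-1}$. Only recent series depend on $c$, so
\[
\sum_{\alpha\text{ recent}}\mathbf b_\alpha\,(\partial_cs_\alpha-\mu_\alpha\partial_cr_\alpha)=0 .
\]
By linear independence, every bracket vanishes. For $\alpha=(i,T)$, the series $r_\alpha$ and $s_\alpha$ depend on no other coordinates. So $ds_\alpha=\mu_\alpha\,dr_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mech}]
\emph{Sufficiency.} Under A3 the $n$ families are distinct and maximal. By Theorem~\ref{th:var}(ii), a minimal model has $\hat F_{\rho(i)}=\pi(F_i)$ for some permutation $\rho$. By \eqref{eq:span}, $s_{\rho(i)}$ depends only on $w_{F_i}$. Renumber the estimated noise so that this function is called $s_i$.

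The map $(y,v)\mapsto(e,v)=(r(y,v),v)$ is a diffeomorphism of $\R^{2n}$. Write $s=\Psi(e,v)$ in these coordinates. Then $\Psi(\cdot,v)$ is a diffeomorphism, and
\[
\frac{\partial\Psi_i}{\partial e_j}=X_js_i=\sum_{k\in S_i}(J_e^{-1})_{kj}\,\frac{\partial s_i}{\partial y_k}.
\]
Let $j\ne i$. If $j$ is a descendant of $i$, this vanishes on a dense set by Proposition~\ref{p2}, and hence everywhere. If $j$ is not an ancestor of $i$, each term vanishes. Indeed, $J_e^{-1}$ is a polynomial in $J_e$, so $(J_e^{-1})_{kj}\ne0$ requires that $j=k$ or that $j$ is an ancestor of $k$.

Number the variables so that the strongly connected components appear in topological order. Then every $j>i$ falls under one of the two cases. So $\Psi(\cdot,v)$ is lower triangular. Its diagonal derivatives never vanish. After changing the signs of some estimated noise terms, we may assume that they are positive everywhere.

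Let $Q^t$ be the Rosenblatt transform \cite{Ros52} of $q^t$. Its $i$-th entry is the conditional distribution function of the $i$-th noise component, given the components before it and the past noise. If $\Phi_i$ is the distribution function of the first $i$ components under $q^t$, and $\Phi_0=1$, then
\[
Q^t_i=\frac{\partial_1\cdots\partial_{i-1}\Phi_i}{\partial_1\cdots\partial_{i-1}\Phi_{i-1}} .
\]
By (M2), $Q^t$ is smooth, and its Jacobian in the current noise is triangular with positive diagonal. Define $\hat Q^t$ in the same way.

Fix the past. By \eqref{eq:dens}, $\Psi(\cdot,z^{t-1})$ carries $q^t$ to $\hat q^t$. As this map is triangular and increasing, conditioning on $s^t_1,\dots,s^t_{i-1}$ is the same as conditioning on $r^t_1,\dots,r^t_{i-1}$. Given these values, $s_i^t$ is a strictly increasing function of $r_i^t$. So the two conditional distribution functions take the same value almost surely, and by continuity everywhere. Thus \eqref{eq:Q} holds as an identity of smooth functions.

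Proposition~\ref{p3} now gives $ds_i\wedge dr_i=0$ on a dense set, and hence on $\R^{2n}$. In the coordinates $(e,v)$, this says that $\Psi_i=\psi_i(e_i)$. Each $\psi_i$ is a diffeomorphism of $\R$, because $\Psi(\cdot,v)$ is one of $\R^n$. This proves \eqref{eq:mech}.

\emph{Necessity.} Suppose $F_j\subseteq F_i$ with $j\ne i$. Take a nonzero, smooth, compactly supported function $\beta(e_i,e_j)$ with $|\partial\beta/\partial e_i|<1$. Replace $r_i$ by $r_i+\beta(r_i,r_j)$, and keep $g$ and the other equations. The new noise is a fixed diffeomorphism of the old one. So \eqref{eq:noise}, (M1) and (M3) still hold.

Condition (M2) also holds. Apart from a smooth change of the conditioning variables, the density changes only where $(e_i,e_j)$ lies in a compact set. Integrating the change over lines or half-lines in the other components gives a smooth function by (M2). The remaining integral in $(e_i,e_j)$ has a smooth, compactly supported integrand.

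The families and the observations are unchanged, so the new model is minimal. Its $i$-th noise term depends on both $\epsilon_{t,i}$ and $\epsilon_{t,j}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $\kappa=\pi^{-1}\rho$. By \eqref{eq:mech}, the estimated model assigns the true equation $i$ to the true variable $\kappa(i)$. Since $\rho(i)\in\hat S_{\rho(i)}=\pi(S_i)$, we have $\kappa(i)\in S_i$. So the nontrivial cycles of $\kappa$ trace disjoint directed cycles of the instantaneous graph. In case (b), the same reasoning also gives $\kappa(i)\in L_i$. In both cases $\kappa$ must be the identity.

Then \eqref{eq:mech} says that the estimated equation for $\hat z_{t,\pi(i)}$, with noise $\psi_i(\epsilon_{t,i})$, is equivalent to the true equation for $z_{t,i}$. By Theorem~\ref{th:var}, the assignment $z_{t,i}=c$ is equivalent to $\hat z_{t,\pi(i)}=h_{\pi(i)}(c)$. So after any equations are replaced by such assignments, $h$ maps the solutions of one system bijectively to those of the other. Corresponding solutions give the same observations, since $\hat g\circ h=g$.
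\end{proof}

\subsection{Genericity}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
(i) A fixed nonzero polynomial in the derivatives vanishes at a fixed point with probability zero. Take the union over all nonzero integer polynomials and all rational points.

(ii) We used A2 only to obtain the conclusions of Propositions~\ref{p1}--\ref{p3}, evaluated at the origin, for a dense set of windows. Fix one proposition and its discrete data: the orders, the estimated families and the indices. There are finitely many such choices.

Let $\mathcal A$ be the polynomial ring over $\Q$ with one indeterminate for each coefficient of each series in the proposition. Apart from (F3), the hypotheses say that an ideal $\mathcal I\subseteq\mathcal A$ vanishes and that one element $\Lambda\in\mathcal A$ does not. Here $\Lambda$ is a product of determinants and constant terms.

After clearing determinants, the conclusion at the origin is the vanishing of finitely many elements $G\in\mathcal A$. For Proposition~\ref{p1}, these come from the products $\prod_j\partial w_{a_j}/\partial\hat w_{b_j}$, over all choices of $a_j\in F_i$ and $b_j\notin\hat F_j$.

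Fix such a $G$. Consider the multiplicative set
\[
\Sigma=\{\Pi_1(r^T)\,\Pi_2(r^{T-1})\,(\Lambda G)^N:\ N\ge0\},
\]
where $\Pi_1,\Pi_2$ range over nonzero rational polynomials in the coefficients of the indicated series. Suppose $\Sigma$ were disjoint from $\mathcal I$. Then some prime ideal $\mathfrak p\supseteq\mathcal I$ would be disjoint from $\Sigma$. Over the fraction field of $\mathcal A/\mathfrak p$, all the hypotheses would hold, including (F3), while $G\ne0$. This contradicts the proposition.

So $\mathcal I$ contains an element of $\Sigma$. For real series that satisfy the hypotheses other than (F3), we conclude that $G=0$ whenever $\Pi_1(r^T)\Pi_2(r^{T-1})\ne0$. Let $\Pi$ be the product of the finitely many polynomials $\Pi_1,\Pi_2$ obtained in this way, written in terms of derivatives and with denominators cleared. If $\Pi$ vanishes on no nonempty open set, the required conclusions hold on a dense set of windows.

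(iii) Let $\Pi$ involve derivatives of order at most $d$, and put $W_0=\binom{2n+d}{d}$. The derivatives of $\tanh(a^\top w+b)$ at $w=0$ are $a^\gamma\tanh^{(|\gamma|)}(b)$. For $1\le|\gamma|\le d$, these are linearly independent functions of $(a,b)$. So we can choose $W$ units whose vectors of derivatives span the whole space. The output weights then realize any prescribed derivatives.

Hence the value of $\Pi$ at $w=0$ is a nonzero analytic function of the weights. Its zero set is closed and has measure zero. For weights outside this set, $\Pi$ is a nonzero analytic function of $w$, so it vanishes on no nonempty open set.
\end{proof}

\section{Discussion of Assumptions}\label{app:assump}

\textbf{The assumptions are compatible.} Suppose $\partial r^0/\partial y$ has a uniformly bounded inverse. Let
\[
\eta_i=\varepsilon\sum_{\nu\in\mathbb Z^{F_i}}2^{-|\nu|}\big(a_{i\nu}\cos(\nu^\top w_{F_i})+b_{i\nu}\sin(\nu^\top w_{F_i})\big),
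\]
with independent coefficients uniform on $[-1,1]$. Trigonometric polynomials realize any finite list of derivatives at a point, so Theorem~\ref{th:gen}(i) gives A2. For small $\varepsilon$, the Jacobian of $r^0+\eta$ in $y$ still has a uniformly bounded inverse. By Hadamard's global inverse function theorem, this gives the solvability required in (M1). If $i\in L_i$ for all $i$, then $\det J_d$ is a nonzero polynomial in the derivatives, so A2 implies (M3).

\medskip
\noindent\textbf{A1 cannot be dropped.} Take $m=0$ and equations $r_1(y_1,v_1)$ and $r_2(y_1,y_2)$. The representation $(z_1,r_2(z_1,z_2))$ has families $\{y_1,v_1\}$ and $\{y_2\}$. It has fewer interactions than the true one.

\medskip
\noindent\textbf{Some genericity is needed.} Let $z_t-az_{t-1}=\epsilon_t$ and $\epsilon_t-b\epsilon_{t-1}=\nu_t$, with nonzero scalars $a\ne b$ and Gaussian white noise $\nu_t$. Every invertible linear $h$ preserves the families. Exchanging $a$ and $b$ also leaves the transition law unchanged. The latter is the common-factor ambiguity of linear dynamic regression \cite{Sargan80}. Theorem~\ref{th:mech} shows that generic nonlinear mechanisms with non-nested families have no analogue of it.

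\medskip
\noindent\textbf{The noise cannot be fully unrestricted.} Without (M3), we could take $\hat\epsilon_t=\hat z_t$, which satisfies \eqref{eq:noise} with order $m+1$ in every representation. Infinite order causes a similar problem. For any integrable two-sided stationary process $\hat z_t$, the process $\hat\epsilon_t=\hat z_t-\hat z_{t-1}/2$ generates the same past as $\hat z_t$. So \eqref{eq:noise} with $m=\infty$ would impose no restriction.

\end{document}
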